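# HEADS COUNT TWICE: THE OPTIMAL JACOBIAN SPECTRUM OF BOUNDED TRANSFORMERS ON DATA PLANTED IN A LONG CONTEXT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attention heads appear to improve the conditioning of transformers. We determine by how much they can do so in a long-context model, and compare them with head dimension and depth. An arbitrary fixed binary dataset is planted at random positions of a shared random context of length $N$. The network is an $L$-layer softmax transformer with normalization, GELU MLPs and $h\ge\log^4N$ heads of dimension $d$. Its weights are independent of the planting. Its embedding dimension, MLP width, weights and total output weight per layer are at most $B$, which is at least polylogarithmic in $N$. When $B^L=N^{o(1)}$, the best achievable least eigenvalue of the tangent kernel is
$$d\,h\,\min(h,N^k)\,N^{-2k\pm o(1)},$$
where $k$ is the interpolation degree of the dataset. Up to saturation, this is quadratic in the number of heads and linear in their dimension. We find the exponent of every other eigenvalue too, and one specially initialized attention layer attains all of them at once. For depths up to a small multiple of $\log N/\log B$, we also obtain an exchange rate: as $L$ grows, matching the least eigenvalue of $L$ layers with one layer costs a factor $B^{\Theta(kL)}$ in heads in the worst case.

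## 1 INTRODUCTION

A transformer can be enlarged by adding heads, by widening them, or by adding layers. The singular values of its parameter Jacobian give a way to compare these choices, because they govern gradient descent near the current weights (Jacot et al., 2018; Liu et al., 2022).

*A Conditioning Lens on Multi-Head Attention* (Anonymous, 2027) makes this comparison experimentally. It reports that heads lower the condition number, that they do slightly better than head dimension at equal parameter count, and that they can replace many layers. Its theorem assumes independent Gaussian head outputs, and the resulting bound depends only on the product $hd$. The theorem therefore cannot distinguish many heads from one wide head, and the depth–head trade-off is left open.

We treat all three resources for actual softmax attention. We study examples that share a long context and differ in a few positions whose location the network does not know. We ask for the best Jacobian spectrum that *any* bounded choice of weights can provide. This includes pretrained weights, provided they are independent of the planting.

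The spectrum is organized by polynomial degree. A head that spreads its attention over $w$ tokens responds to an interaction of $j$ of them with strength about $w^{-j}$. It contains $j$ prescribed tokens with probability about $(w/N)^j$. Extra heads thus help in two ways: they add Jacobian columns, and they allow each head to be narrower. We prove that no bounded network of small depth improves on this mechanism.

For fixed planted datasets and bounded networks, as defined in Section 3.1, our contributions are the following.

1. We bound the tangent kernel of every such network from above by an explicit matrix. One random attention layer matches the bound up to $N^{o(1)}$ when $B^L=N^{o(1)}$.

2. In that regime we deduce the optimal exponent of every singular value, for every dataset. Among networks whose Jacobian has its natural scale $\sqrt{dh}$, the best condition number is $N^{k\pm o(1)}/\sqrt{\min(h,N^k)}$. It does not depend on $d$.

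3. For $L\le c\log N/\log B$ we determine the rate at which heads replace layers, up to constants in the exponent. That exponent is proportional to the interpolation degree of the data.

## 2 RELATED WORK

**Conditioning.** For MLPs, Panigrahi et al. (2020) show that smooth activations give small kernel eigenvalues on low-dimensional data. They and Agarwal et al. (2021) show that depth improves conditioning. The grouping of eigenvalues by polynomial degree is familiar from the flat limit of a fixed smooth kernel (Barthelmé & Usevich, 2021). For attention, Barboni et al. (2026) characterize positivity of the tangent kernel, Saratchandran & Lucey (2026) relate Jacobian conditioning to that of the weight matrices, and Hayase & Karakida (2026) prove a Gaussian equivalence for random multi-head attention. To our knowledge, no earlier work determines the best spectrum attainable with a given number of heads.

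**Multi-head attention.** Deora et al. (2024) give training guarantees under realizability conditions. Rajaraman et al. (2026) study how many heads one layer needs to represent a Boolean function. The closest antecedent of our construction is Edelman et al. (2023), who show that wide, sparsely initialized MLPs contain lucky neurons that speed up learning of sparse parities. Our attention windows adapt their idea. We add control of the whole spectrum and a matching bound for all bounded multi-layer networks.

**Sensitivity and circuits.** Hahn & Rofin (2024) bound the average sensitivity of transformers, with constants exponential in the query–key norms. We need differences of higher order and polynomial dependence on those norms. We obtain them by sampling the network with small-depth circuits, in the spirit of the hard-attention simulation of Hao et al. (2022). The sampling uses ideas from Bernoulli factories (Nacu & Peres, 2005) and Bernoulli races (Dughmi et al., 2017). We then apply a theorem of Tal (2017).

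## 3 THEORETICAL ANALYSIS

### 3.1 PRELIMINARIES AND NOTATION

**Transformers.** The input $\bar x\in\{0,1\}^N$ is preceded by a readout token $\bar x_0=1$. Token $t$ is embedded as $z_t=p_t+\bar x_t e\in\mathbb R^D$. Normalization is $\nu(z)=z/\sqrt{\varepsilon+\|z\|^2}$ with $0<\varepsilon\le1$. Each of the $L$ layers applies two sublayers,
$$z_t\leftarrow z_t+\sum_i\sum_{t'=0}^N\operatorname{softmax}_{t'}\!\big(\nu(z_t)^\top A_i\,\nu(z_{t'})\big)\,O_i\,\nu(z_{t'}),\tag{1}$$
$$z_t\leftarrow z_t+W_2\operatorname{GELU}(W_1\nu(z_t)+\beta_1)+\beta_2 .\tag{2}$$
Here $i$ runs over the heads of the layer, $A_i=Q_i^\top K_i/\sqrt d$ and $O_i=P_iV_i$, with $Q_i,K_i,V_i,P_i^\top\in\mathbb R^{d\times D}$. The output is $f_\theta(\bar x)=\langle a,z_0\rangle$. We write $h$ for the total number of heads in the network.

The network is **$B$-bounded** if the following quantities are at most $B$:

- the dimension $D$, the MLP width and $1/\varepsilon$;
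- the absolute value of each parameter;
- each operator norm $\|A_i\|$, and the sum $\sum_i\|O_i\|$ in each layer.

There is no bound on $h$ or $d$.

**Planted data.** Fix $m$. A *planting* consists of a uniformly random injection $\pi:[m]\to[N]$ and uniformly random filler bits at the other positions. An example $x\in\{0,1\}^m$ becomes the sequence with $x_i$ at position $\pi(i)$. All examples share the planting.

Let $\mathbf J$ have the rows $\nabla_\theta f_\theta$ at the $2^m$ planted sequences, where $\theta$ contains all parameters. For a dataset $X\subseteq\{0,1\}^m$, let $\mathbf J_X$ consist of the corresponding rows. Its singular values are $\sigma_1\ge\dots\ge\sigma_{|X|}$, its condition number is $\kappa=\sigma_{\max}/\sigma_{\min}$, and $\mathbf J_X\mathbf J_X^\top$ is the tangent kernel.

**Interpolation degree.** For $T\subseteq[m]$, let $b_T(x)=\prod_{i\in T}x_i$, viewed as a vector indexed by $x$. Let $n_j$ be the dimension of the span of $\{b_T|_X:|T|\le j\}$, with $n_{-1}=0$. The *interpolation degree* $k$ of $X$ is the least $j$ with $n_j=|X|$. For example, two or more affinely independent points have $k=1$, and the full cube has $k=m$.

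**The comparison matrix.** Define
$$\psi_j=\frac{h\min(h,N^j)}{N^{2j}}=\min\Big\{\Big(\frac h{N^j}\Big)^2,\ \frac h{N^j}\Big\},\qquad \mathbf M_\gamma=d\sum_{T\subseteq[m]}\gamma^{|T|}\,\psi_{|T|}\,b_Tb_T^\top .\tag{3}$$
The symbol $\preceq$ denotes the positive semidefinite order.

### 3.2 MAIN THEORETICAL RESULT

**Theorem 3.1.** *There are absolute constants $C$ and $0<c\le1/C$ with the following property. Fix $m$ and let $N\to\infty$. Let $B,L,h,d$ depend on $N$, with $B\ge(\log N)^C$ and $1\le L\le c\log N/\log B$.*

*(a) Every $B$-bounded transformer chosen independently of the planting satisfies, with probability $1-o(1)$,*
$$\mathbf J\mathbf J^\top\preceq\gamma\,\mathbf M_\gamma,\qquad\gamma=B^{CL}.\tag{4}$$

*(b) Suppose that $h\ge(\log N)^4$, and that $L=1$ or $d\ge2\log_2N$. There is a distribution over $B$-bounded transformers, depending only on $N,B,L,h,d$, for which with probability $1-o(1)$*
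$$\mathbf J\mathbf J^\top\succeq(\log N)^{-4m-7}\,\mathbf M_\gamma,\qquad\gamma=B^{c(L-1)},\tag{5}$$
*and $\|\mathbf J\|^2\le B^Cdh$.*

The last inequality shows that the gain from depth in (5) is not a rescaling of the whole Jacobian.

**Corollary 3.2.** *Fix $X\subseteq\{0,1\}^m$ with $|X|\ge2$ and interpolation degree $k$. Under the hypotheses of Theorem 3.1, each of the following holds with probability $1-o(1)$.*

*(i) A network as in (a) has $\sigma_{\min}(\mathbf J_X)^2\le d\psi_kB^{3CkL}$. The network in (b) has $\sigma_{\min}(\mathbf J_X)^2\ge d\psi_kB^{ck(L-1)}(\log N)^{-4m-8}$.*

*(ii) Suppose that $B^L=N^{o(1)}$ and $h\ge(\log N)^4$. A network as in (a) has*
$$\sigma_i(\mathbf J_X)^2\le N^{o(1)}\,\frac{d\,h\min(h,N^j)}{N^{2j}}\qquad\text{for } n_{j-1}<i\le n_j .\tag{6}$$
*The one-layer network in (b) attains all these bounds up to factors $N^{o(1)}$.*

*(iii) Under the assumptions of (ii), that one-layer network has*
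$$\kappa(\mathbf J_X)=\frac{N^{k\pm o(1)}}{\sqrt{\min(h,N^k)}}.\tag{7}$$
*The same expression is a lower bound for a network as in (a) whenever $\sigma_{\max}(\mathbf J_X)^2\ge N^{-o(1)}dh$.*

The proofs are in Section A.1.1.

**Remark 3.3.** The condition in (iii) says that the Jacobian has the scale of $dh$ columns of order one. It plays the role of the nondegeneracy assumption of Anonymous (2027). Under it, heads lower the best condition number at the rate $h^{-1/2}$, down to a floor of $N^{k/2}$. This does not contradict their limit $\kappa\to1$, which concerns one layer on one sequence under a Gaussian model.

**Increasing head dimension.** Hold the total width $W=hd$ fixed in the regime of (ii). The best least eigenvalue is then $W\min(h,N^k)N^{-2k\pm o(1)}$. Dividing the same attention parameters among $h\le N^k$ heads therefore gains a factor $h$.

Theorem A.5 extends the upper bound to one attention layer with arbitrary embedding dimension and logits. It also shows that, for one layer, the gain requires logits of order $\log N$. With logits $o(\log N)$ and per-head gradient scale $\sqrt d$, the least eigenvalue is at most $WN^{-2k+o(1)}$ however the width is divided.

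**Remark 3.4.** For the linearized network with squared loss, gradient descent with the best constant step needs $\Theta(\kappa^2\log(1/\delta))$ steps to shrink a worst-case residual by a factor $\delta$. For the network in (b), this rate is attained without linearization by training only the last output projections. The output is linear in those parameters, and the proof of (5) uses only their columns.

**Trading depth for heads.** Each $\psi_j$ grows at least linearly and at most quadratically in $h$. By (4) and (5), any $B$-bounded network with $B^L=N^{o(1)}$ has its entire kernel dominated by that of one layer with $hN^{o(1)}$ heads.

For larger depths, let $L\to\infty$ with $L\le c\log N/\log B$ and $d\ge2\log_2N$. By Corollary 3.2(i), one layer with $hB^{O(kL)}$ heads matches the least singular value of any $B$-bounded $L$-layer network with $h$ heads. Conversely, one $B$-bounded layer needs $hB^{\Omega(kL)}$ heads to match the network in (b). So a layer is worth a factor $B^{\Theta(k)}$ in heads, and the trade is cheapest on data of low interpolation degree.

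## 4 LIMITATIONS

The results are asymptotic and concern a fixed number of informative binary tokens. The weights must be independent of the planting, so we do not describe feature learning on that dataset. The optimal initialization is designed, and differs from the usual Gaussian one. The multi-layer upper bound does not cover ReLU, or layers with large total output weight. The exponents in $N$, $h$ and $d$ are exact when $B^L=N^{o(1)}$, but the constants multiplying $L$ do not match. We report no experiments.

## 5 CONCLUSION

For bounded transformers on data planted in a long context, the three ways of enlarging a network act differently on the best least kernel eigenvalue. Head dimension enters linearly. Head count enters quadratically until $h=N^k$. Each layer contributes a factor $B^{\Theta(k)}$ on average, within the range of depths studied. The dataset enters these exponents only through its interpolation degree.

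## A APPENDIX

### A.1 THEORETICAL RESULTS

#### A.1.1 Proof of results from Section 3

Constants in exponents are absolute. The symbols $\lesssim$ and $\asymp$ hide factors that depend on $m$, and any such factor is eventually smaller than $B$. We use $L\le B$, $B^{O(L)}\le N^{O(1)}$ and $e^{-B}=N^{-\omega(1)}$ throughout.

The output depends on a head only through $(A_i,O_i)$. In Lemmas A.1–A.4 we treat these matrices as its parameters. The parameters then form $h+L+2$ *blocks*: the heads, the MLPs, the embeddings and the readout. A *block direction* $\xi$ has entries $\pm1$ in one block and zeros elsewhere. For real $|t|\le1$, the parameters $\theta+t\xi$ are $2B$-bounded.

The *local maps* of the network are the logits $(z,z')\mapsto\nu(z)^\top A_i\nu(z')$, the coordinates of the values $z\mapsto O_i\nu(z)/\|O_i\|$ for $O_i\ne0$, and the coordinates of the MLP increments.

**Lemma A.1.** *In a $B$-bounded network the following hold.*

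*(i) Each local map extends holomorphically to a tube $\|\operatorname{Im}z\|_\infty\le B^{-O(1)}$ around all real inputs, and is bounded there by $B^{O(1)}$.*

*(ii) Let $\delta\le B^{-O(1)}$. Perturb the real inputs of a sublayer by complex numbers of modulus at most $\delta$, and its parameters by $t\xi$ with $|t|\le\delta$. Its outputs vary holomorphically and change by at most $B^{O(1)}\delta$.*

*(iii) The function $t\mapsto f_{\theta+t\xi}(\bar x)$ is holomorphic and bounded by $B^{O(1)}$ on a disc $|t|\le\varrho$, where $\varrho=B^{-O(L)}$.*

*Proof.* **Step 1: Local maps.** If $z=u+\mathrm iv$ and $\|v\|^2\le\varepsilon/2$, then
$$\operatorname{Re}(\varepsilon+z^\top z)\ge\varepsilon/2+\|u\|^2\ge\|z\|^2 .$$
So $\nu$ is holomorphic there, with norm at most one. By Cauchy's estimate it is $B^{O(1)}$-Lipschitz on a tube of half the radius. On a tube of radius $B^{-O(1)}$, every MLP preactivation $y$ therefore has $|\operatorname{Im}y|\le1$. In that strip $|\operatorname{GELU}(y)|\le2|y|$. This proves (i).

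**Step 2: Sublayers.** By the same estimates, the logits, the normalized tokens and the MLP increments change by at most $\delta'=B^{O(1)}\delta$. When $\delta'\le1/10$, each softmax denominator stays nonzero, and each softmax weight is multiplied by $1+O(\delta')$. Head $i$ thus changes by $O(\|O_i\|\delta')$, plus $O(B\delta)$ if $O_i$ itself is perturbed. Summing with $\sum_i\|O_i\|\le B$ proves (ii).

**Step 3: Composition.** Each sublayer adds at most $B^{O(1)}$ to a real token, so all real activations are at most $B^{O(1)}$. Applying (ii) to the $2L$ sublayers gives (iii). □

A *coin* is a $\pm1$-valued random variable. The next lemma is an approximate Bernoulli factory.

**Lemma A.2.** *Let $F$ be real on $[-1,1]^q$, and holomorphic with $|F|\le1/2$ on the polydisc of radius $\rho\le1$ around each point of this cube. For $0<\eta<1/4$ there is a randomized Boolean function of $(2q\log(1/\eta)/\rho)^{O(1)}$ inputs with the following property. Given independent coins, equally many with each of the means $\mu_1,\dots,\mu_q$, it returns a coin whose mean is within $\eta$ of $F(\mu)$.*

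*Proof.* **Step 1: A bounded estimator.** Put $\tau=\rho/(2q)$ and $r=\lceil\log_2(1/\eta)\rceil$. Form independent empirical means $\mu^0,\dots,\mu^r$, each from $s$ coins per coordinate. Let $v^l$ be $\mu^l-\mu^0$ with its coordinates clipped to $[-\tau,\tau]$.

Take the Taylor polynomial of $F$ of degree $r$ at $\mu^0$. In each monomial of degree $l$, evaluate the $l$ factors at $v^1,\dots,v^l$ respectively, and call the result $Y$. There are at most $q^l$ such monomials, and their coefficients are at most $\rho^{-l}/2$. Hence $|Y|\le\sum_{l\ge0}2^{-l-1}=1$. Return a coin with conditional mean $Y$.

**Step 2: Its bias.** By Hoeffding's inequality, $\|\mu^l-\mu\|_\infty\le\tau/2$ except with probability $p=2qe^{-s\tau^2/8}$. Condition on a $\mu^0$ that satisfies this bound. The $v^l$ are then independent, and their common mean $v$ satisfies $\|v\|_\infty\le\tau$ and $\|\mu^0+v-\mu\|_\infty\le2p$.

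So $\mathbb E[Y\mid\mu^0]$ is the Taylor polynomial at $v$, which is within $2^{-r-1}$ of $F(\mu^0+v)$. On the polydisc of half the radius, $F$ is $(q/\rho)$-Lipschitz in the sup norm. The total bias is at most $2p+2^{-r-1}+2pq/\rho$. This is at most $\eta$ for some $s=O(\tau^{-2}\log(q/(\rho\eta)))$. □

Circuits below use negations and AND and OR gates of unbounded fan-in. Their outputs are read as $\pm1$.

**Lemma A.3.** *For every $B$-bounded network there are $R\le B^{O(1)}$ and a random circuit $\mathcal C$, of depth $O(L)$ and size $\exp(B^{O(1)})$, such that $|f_\theta(\bar x)-R\,\mathbb E\,\mathcal C(\bar x)|\le e^{-B}$ for all $\bar x$.*

*Proof.* We maintain a scale $R$ and a random circuit for each coordinate of each token. Let $\tilde z$ be $R$ times their expectations. For a fixed input, independent copies of these circuits are independent coins with means $\tilde z/R$. All random choices below are independent of the input and are wired into the circuit.

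Initially each coordinate depends on one bit. It is represented exactly by a random literal or constant, with $R=2B$. Put $\eta=e^{-2B}$, and let $S\le B^{O(1)}$ be an integer such that the local maps are bounded by $S/10$ on their tubes.

**Step 1: MLP sublayers.** For a local map $F$, Lemma A.2 applies to $\mu\mapsto F(R\mu)/S$. It gives a coin with mean $F(\tilde z)/S\pm\eta$ as a function of $B^{O(1)}$ old coins. Written in disjunctive normal form, this function has size $\exp(B^{O(1)})$.

To add the residual connection, set $R'=R+S$. Use the old circuit with probability $R/R'$, and the new coin otherwise.

**Step 2: One head.** Let $\lambda$ be the logit of a query–key pair at $\tilde z$. Apply Lemma A.2 to $e^{\lambda/S}-1$. The resulting coin equals $+1$ with probability $\frac12e^{\lambda/S}\pm\eta$. Accept the key if $S$ independent copies all equal $+1$. The acceptance probability is
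$$2^{-S}e^{\lambda}e^{O(S\eta)}\ge3^{-S}.$$
Draw $\lceil3^S\log(1/\eta)\rceil$ independent uniform keys and test each with fresh coins. Some key is accepted except with probability $\eta$. The law of the first accepted key is within $O(S\eta)$ of the softmax law in total variation.

Return a fresh value coin for that key, built as in Step 1, or $+1$ if no key is accepted. Selecting the first accepted key takes constant depth and size polynomial in the number of trials.

**Step 3: All heads.** Set $R'=R+SB$. Use head $i$ with probability $S\|O_i\|/R'$, the old circuit with probability $R/R'$, and a fair coin otherwise. Only one head is used at a time, so $h$ does not affect the size.

**Step 4: Totals.** Each sublayer increases $R$ by at most $SB$, the depth by $O(1)$, and the logarithm of the size by $B^{O(1)}$. The new $\tilde z$ is within $B^{O(1)}\eta$ of the exact sublayer applied to the old $\tilde z$. By Lemma A.1(ii), the final error is $B^{O(L)}\eta$.

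For the readout, choose a uniform coordinate $i$ and multiply its circuit by an independent coin of mean $a_i/B$. This multiplies the scale and the error by at most $DB$. Finally, $B^{O(L)}\eta\le e^{-B}$ for large $N$. □

For a scalar or vector function $F$ on the planted cube, define
$$\Delta_TF=\sum_{U\subseteq T}(-1)^{|T\setminus U|}F(\mathbf 1_U),\qquad\text{so that}\qquad F(x)=\sum_T b_T(x)\,\Delta_TF.\tag{8}$$

We use the main theorem of Tal (2017): *there is an absolute constant $c_1$ such that the Fourier–Walsh coefficients of a circuit of depth $q$ and size $s\ge2$ satisfy*
$$\sum_{|U|\ge t}\widehat{\mathcal C}(U)^2\le2\cdot2^{-t/K}\quad\text{for all }t\ge0,\qquad K=(c_1\log s)^{q-1}.\tag{9}$$

**Lemma A.4.** *Fix a $B$-bounded network, a block $\alpha$ and a set $T$ of size $j$. Then $\|\Delta_T\nabla_\alpha f\|\le B^{O(L)}$ for every planting, and*
$$\mathbb E\,\|\Delta_T\nabla_\alpha f\|\le B^{O(L(j+1))}N^{-j}.$$

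*Proof.* **Step 1: Circuits.** For the circuits of Lemma A.3, equation (9) holds with $K=B^{O(L)}$. Suppose first that all bits outside $\pi(T)$ are uniform. By Parseval's identity, the alternating sum of $\mathcal C$ over the bits in $\pi(T)$ has second moment
$$4^j\sum_U\widehat{\mathcal C}(U)^2\Pr[\pi(T)\subseteq U]\le4^j\sum_U\widehat{\mathcal C}(U)^2\Big(\frac{|U|}N\Big)^j\lesssim\Big(\frac KN\Big)^j .$$
In $\Delta_T$, the other $m-j$ informative bits are zero. Conditioning on this costs a factor at most $2^m$. Since $\Delta_T\mathcal C$ is an integer, $|\Delta_T\mathcal C|\le(\Delta_T\mathcal C)^2$. The *first* moment therefore obeys the same bound. Lemma A.3 now gives
$$\mathbb E|\Delta_Tf|\le B^{O(L(j+1))}N^{-j}.\tag{10}$$

**Step 2: Directional derivatives.** Fix a block direction $\xi$ and let $F(t)=f_{\theta+t\xi}(\bar x)$. Put $r=\lceil B\rceil$ and $\tau=\varrho/(2r)$. By Lemma A.1(iii), the Taylor polynomial $p$ of $F$ of degree $2r$ is within $B^{O(1)}4^{-r}$ of $F$ on $|t|\le\varrho/2$. Lagrange interpolation gives
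$$F'(0)=p'(0)=\frac1\tau\sum_{1\le|s|\le r}c_s\,p(s\tau),\qquad c_s=\frac{(-1)^{s+1}(r!)^2}{s\,(r-s)!\,(r+s)!},\qquad |c_s|\le1 .$$
Up to a uniform error $N^{-\omega(1)}$, the derivative $\partial_\xi f$ is thus a fixed linear combination of $2B$-bounded networks. Its coefficients have total absolute value $B^{O(L)}$. Hence (10) also holds for $\partial_\xi f$. Cauchy's estimate gives $|\partial_\xi f|\le B^{O(L)}$.

**Step 3: Blocks.** Let $\xi$ have independent uniform signs in block $\alpha$. Khintchine's inequality gives
$$\|\Delta_T\nabla_\alpha f\|\le\sqrt3\;\mathbb E_\xi|\Delta_T\partial_\xi f|.$$
Both claims follow from Step 2. □

*Proof of Theorem 3.1(a).* Condition on the weights.

**Step 1: The original parameters.** The gradient in $(Q_i,K_i,V_i,P_i)$ is the image of the gradient in $(A_i,O_i)$ under a linear map. This map does not depend on the input, and its norm is at most $B^{O(1)}\sqrt d$. For example, $\nabla_{P_i}f=(\nabla_{O_i}f)V_i^\top$. So in the original parameters, the quantities $Y_\alpha=\|\Delta_T\nabla_\alpha f\|$ satisfy the bounds of Lemma A.4 multiplied by $\sqrt d$.

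**Step 2: Summing over blocks.** By Markov's inequality, with probability at least $1-2^m/\log N$, every $T$ satisfies
$$\sum_\alpha Y_\alpha\le\sqrt d\,B^{O(L(j+1))}\,hN^{-j},\qquad j=|T|.$$
On this event,
$$\|\Delta_T\nabla_\theta f\|^2=\sum_\alpha Y_\alpha^2\le\min\Big\{\Big(\sum_\alpha Y_\alpha\Big)^2,\ \max_\alpha Y_\alpha\sum_\alpha Y_\alpha\Big\}\le d\,B^{O(L(j+1))}\psi_j.\tag{11}$$

**Step 3: The quadratic form.** By (8), $\mathbf J^\top u=\sum_T\langle u,b_T\rangle\,\Delta_T\nabla_\theta f$. Therefore
$$\|\mathbf J^\top u\|^2\le2^m\sum_T\langle u,b_T\rangle^2\,\|\Delta_T\nabla_\theta f\|^2 .\tag{12}$$
Substituting (11) proves (4). □

*Proof of Theorem 3.1(b).* **Setup and notation.** Put
$$\Lambda=\log N,\quad g=\lceil B^c\rceil,\quad G=g^{L-1}\le\sqrt N,\quad N'=\lfloor N/G\rfloor,\quad s_*=\lfloor\log_2N'\rfloor,\quad r=\lceil\Lambda^4\rceil .$$
Cut the positions $1,\dots,N'G$ into $N'$ consecutive *segments* of length $G$. Call the later positions *leftover*. Each token has the following $\pm1$ coordinates:

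- a constant $1$, and a flag that is $+1$ only for token $0$;
- the sign $y_t=2\bar x_t-1$;
- query and key addresses for each of the first $L-1$ layers;
- a code $c_t\in\{\pm1\}^{s_*\times r}$.

The first token of each segment has an independent uniform code. Token $0$ has the all-$(+1)$ code, and all other tokens have the all-$(-1)$ code. There are also $L-1$ storage coordinates, a scratch coordinate and an output coordinate, all initially zero.

We describe an ideal computation and bound its errors in Step 3. In that computation, all tokens have the same known norm at the start of each attention sublayer. There $\nu$ is multiplication by a known scalar, which we absorb into the weights.

**Step 1: Shortening the context.** The first $L-1$ layers form a standard tree of products (compare Liu et al., 2023). After layer $l$, each token in a segment stores the product of the signs in its interval of length $g^l$. Token $0$ and the leftover tokens store $+1$.

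In layer $l$, both addresses of a token in a segment are the binary name of its interval. Token $0$ has a name of its own. Leftover tokens query the name of token $0$, and their key is a further unused name. Names of length at most $2\log_2N$ suffice.

One head, with logit $\Lambda^2$ times the inner product of the addresses, averages over the matching tokens. It writes $g$ times the average of their previously stored signs into the scratch coordinate. For a token in a segment, this is the sum $v\in\{-g,-g+2,\dots,g\}$ of the $g$ products from the level below. For the other tokens, $v=g$.

For $|y|\ge\Lambda^2$, the function $\operatorname{GELU}(y+\frac12)-\operatorname{GELU}(y-\frac12)$ is within $e^{-\Lambda^2}$ of $\mathbf 1[y>0]$. Normalization multiplies the token by a positive factor of at least $1/(D+g)$. So $2g$ neurons compute the indicators $\mathbf 1[v>v_0]$ for $v_0=-g+1,-g+3,\dots,g-1$. Every function of $v$ is an affine combination of these indicators. The MLP writes the product $(-1)^{(g-v)/2}$ into the next storage coordinate, and adds $-v$ to clear the scratch coordinate.

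Let $Y_t$ be the last stored sign. If $L=1$, let $Y_t=y_t$.

**Step 2: Random windows.** The last layer has the remaining $h-L+1\ge h/2$ heads. Each independently draws a uniform *scale* $s\in[s_*]$ and uniform indices $i_1,\dots,i_s\in[r]$. Its *window* consists of the segments whose first token has code $+1$ at all the entries $(l,i_l)$.

Put $w=\Lambda^2N'2^{-s}$. The head gives key $t$ the logit
$$\Lambda^2(Y_t-1)+\Lambda^2\sum_{l\le s}\big(c_t(l,i_l)-1\big)+\frac{\mathrm{flag}_t+1}2\log w .$$
This is a rank-one bilinear form, using the constant coordinate of the query. Each of the $d$ rows of $V$ reads $(\mathrm{flag}_t+1)/2$. Set $P=0$, set the last MLP to zero, and let $a$ read the output coordinate.

The derivative of $f$ in each of the $d$ entries of the output row of $P$ is the attention weight on token $0$. Its ideal value is
$$\phi(x)=\frac{w}{w+\#\{\text{segments in the window with product }+1\}}.\tag{13}$$

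**Step 3: Boundedness and errors.** We have $D\le\Lambda^6$. The MLP widths, the weights, $\|A_i\|$ and $\sum_i\|O_i\|$ are bounded by a fixed polynomial in $g$ and $\Lambda$. A matrix $A$ of rank $\rho\le d$ can be factored as $Q^\top K/\sqrt d$ with entries at most $\sqrt{2\rho\|A\|}$, by repeating each singular pair $\lfloor d/\rho\rfloor$ times. So the network is $B$-bounded when $c$ is small and $C$ is large.

On ideal inputs, each sublayer errs by at most $N^{O(1)}e^{-\Lambda^2}$. By Lemma A.1(ii), the actual derivatives differ from (13) by $N^{-\omega(1)}$.

Every weight that writes to the output coordinate is zero. Hence only those weights and $a$ can have nonzero derivatives. This gives at most $dh+B^{O(1)}$ nonzero columns, with entries at most $B^{O(1)}$. Thus $\|\mathbf J\|^2\le B^Cdh$.

**Step 4: Counting windows.** The following three events hold with probability $1-o(1)$.

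1. The $m$ informative positions lie in distinct segments. This fails with probability $O(m^2G/N)$.
2. In each row $l$, every pattern in $\{\pm1\}^m$ occurs among the $r$ entries of these $m$ segments' codes with frequency at least $2^{-m}(1-\frac1{2s_*})$. This follows from Chernoff's bound, since $r/s_*^2\gtrsim\Lambda^2$.
3. Every possible window contains at most $w$ segments. Its size is binomial with mean $w/\Lambda^2\ge1$, so it exceeds $w$ with probability at most $e^{-\Lambda^2}$. There are only $e^{O(\Lambda\log\Lambda)}$ possible windows.

Say that a head has *type* $(s,T)$ if it has scale $s$ and its window contains exactly those informative segments indexed by $T$. By event 2, each sequence of $s$ patterns has at least half its uniform probability. Type $(s,T)$ therefore has probability at least
$$\frac1{2s_*}\,2^{-s|T|}(1-2^{-s})^{m-|T|}\ge\frac{2^{-s|T|}}{2^{m+1}s_*}.$$
Put $h'=h/\Lambda^3\ge\Lambda$. For large $N$, the expected number of heads of this type is at least $\Lambda h'2^{-s|T|}$. By Chernoff's bound and a union bound, with probability $1-o(1)$,
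$$\#\{\text{heads of type }(s,T)\}\ge h'2^{-s|T|}\qquad\text{whenever }h'2^{-s|T|}\ge1.\tag{14}$$

**Step 5: A triangular system.** Let $x_i'$ indicate that the segment containing $\pi(i)$ has product $+1$. Depending on the filler, $x_i'$ is $x_i$ or $1-x_i$. Let $b'_U=\prod_{i\in U}x'_i$.

For a head of type $(s,T)$, equation (13) reads $\phi=w/(w+q+\sum_{i\in T}x_i')$. Here $q$ does not depend on $x$, and $0\le q\le w$ by event 3. Taking finite differences gives
$$\phi=\sum_{U\subseteq T}\zeta_{|U|}\,b'_U,\qquad\zeta_l=\frac{(-1)^l\,l!\,w}{(w+q)(w+q+1)\cdots(w+q+l)},\qquad|\zeta_l|\asymp w^{-l}.\tag{15}$$

Fix $u\in\mathbb R^{2^m}$ and let $\mathcal E=\sum\langle u,\phi\rangle^2$, summed over the heads of the last layer. Fix $0\le j\le m$. Let $s$ be the largest scale with $H:=h'2^{-sj}\ge1$. It exists because $h'\ge2^m$ for large $N$.

By (14), each $T$ with $|T|\le j$ has at least $H$ heads of type $(s,T)$. One of them satisfies $\langle u,\phi\rangle^2\le\mathcal E/H$. For that head, (15) gives
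$$w^{-|T|}|\langle u,b'_T\rangle|\lesssim\sqrt{\mathcal E/H}+\sum_{U\subsetneq T}w^{-|U|}|\langle u,b'_U\rangle| .$$
By induction on $|T|$, the left side is $\lesssim\sqrt{\mathcal E/H}$. Each $b_T$ is a signed sum of some of the $b'_U$ with $U\subseteq T$, and $w\ge1$. Hence
$$\mathcal E\gtrsim Hw^{-2j}\langle u,b_T\rangle^2\qquad\text{for }|T|=j.$$

**Step 6: Combining the bounds.** The choice of $s$ gives $2^{sj}\ge2^{-j}\min(h',N'^j)$. Since $N'\le N/G$,
$$Hw^{-2j}=\frac{h'2^{sj}}{\Lambda^{4j}N'^{2j}}\gtrsim\Lambda^{-4j-6}\,\frac{h\min(h,N'^j)}{N'^{2j}}\ge\Lambda^{-4j-6}G^j\psi_j .\tag{16}$$
Summing over $T$ gives $d\,\mathcal E\gtrsim\Lambda^{-4m-6}\,u^\top\mathbf M_Gu$. By Step 3,
$$\|\mathbf J^\top u\|^2\ge\tfrac12d\,\mathcal E-dhN^{-\omega(1)}\|u\|^2 .$$
The $b_T$ form a basis and $\psi_j\ge hN^{-2m}$, so the error term is negligible. As $G\ge B^{c(L-1)}$, this proves (5). □

*Proof of Corollary 3.2.* Inequalities (4) and (5) pass to the principal submatrices indexed by $X$. In both, $\gamma\le N$. Since $\psi_{j+1}\le\psi_j/N$, the coefficients $\gamma^j\psi_j$ are nonincreasing.

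Let $n_{j-1}<i\le n_j$. On $X$, the terms of $\mathbf M_\gamma$ with $|T|<j$ have total rank $n_{j-1}$, and the other terms have norm $\lesssim d\gamma^j\psi_j$. The terms with $|T|\le j$ dominate $d\gamma^j\psi_j$ times a fixed positive semidefinite matrix of rank $n_j$. By the Courant–Fischer theorem, the $i$-th eigenvalue of the restriction of $\mathbf M_\gamma$ is $\asymp d\gamma^j\psi_j$.

Taking $i=|X|$ gives (i). Taking $\gamma=N^{o(1)}$ gives (ii). Part (iii) follows because $\psi_0=h$ and $h/\psi_k=N^{2k}/\min(h,N^k)$. □

#### A.1.2 Discussion of assumptions in main theorem

Independence from the planting expresses that the network does not yet know where to look. A head that knew the informative positions could ignore the filler.

The bound on $\sum_i\|O_i\|$ separates adding heads from enlarging weights. Without it, $h$ identical heads would act as one head with $h$ times the gain. The bound allows any number of heads when the output projections start at zero or are scaled by $1/h$. It generally excludes scaling by $1/\sqrt h$ when $h$ is polynomial in $N$ and $B=N^{o(1)}$. The next theorem removes this restriction for one layer.

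#### A.1.3 Further theoretical insights

**Theorem A.5.** *Consider one attention sublayer followed by the linear readout, with arbitrary $D$ and $d$ and with weights independent of the planting. Suppose that, for all heads and all normalized embeddings $\nu,\nu',\nu''$,*
$$\|a\|\,\|V_i\nu\|,\qquad\|P_i^\top a\|,\qquad|\langle a,O_i\nu\rangle|\,\frac{\|Q_i\nu'\|+\|K_i\nu''\|}{\sqrt d}$$
*are at most $R$. Let $\mathbf J_{\rm att}$ consist of the columns for the matrices $Q_i,K_i,V_i,P_i$. For fixed $m$, with probability $1-o(1)$,*
$$\mathbf J_{\rm att}\mathbf J_{\rm att}^\top\preceq R^2(\log N)^3\sum_T\psi_{|T|}\,b_Tb_T^\top .$$
*If all logits also lie in $[-S,S]$, then for every planting*
$$\mathbf J_{\rm att}\mathbf J_{\rm att}^\top\preceq C_mR^2h\sum_T(e^{2S}/N)^{2|T|}\,b_Tb_T^\top ,$$
*where $C_m$ depends only on $m$.*

*Proof.* **Step 1: Two sampled tokens.** The gradients of a head in $P$ and $V$ are expectations under its softmax law. Its gradients in $Q$ and $K$ are covariances. So its whole gradient is the expectation of a vector of norm $O(R)$, determined by two independent tokens drawn from that law.

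Suppose the two tokens are drawn by a randomized decision tree. The operator $\Delta_T$ annihilates the indicator of any leaf that does not read all of $\pi(T)$. Hence
$$\|\Delta_T\nabla_{\rm head}f\|\lesssim R\sum_{x\in\{0,1\}^m}\Pr[\text{the tree reads all of }\pi(T)\text{ on example }x].\tag{17}$$

**Step 2: Arbitrary logits.** The query is fixed. Give token $0$ and each pair (position, bit) an independent exponential clock, with rate equal to the exponential of its logit. Scan them in the order of their clocks, and stop at the first one present in the input. This samples the softmax law.

On a uniform input, each newly read position stops the scan with probability $1/2$. So the number of positions read has geometric tails. Fixing the $m$ informative bits costs a factor at most $2^m$. Averaging (17) over the planting therefore gives a bound $\lesssim RN^{-|T|}$. Markov's inequality and the arguments for (11) and (12) prove the first claim.

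**Step 3: Bounded logits.** Draw uniform tokens and accept each with probability $e^{\text{logit}-S}\ge e^{-2S}$. The number of draws is bounded by a geometric variable of mean $e^{2S}$ that is independent of the positions drawn. So (17) is $\lesssim R(e^{2S}/N)^{|T|}$ for every planting. Summing the squares over heads and applying (12) proves the second claim. □

Finally, the same law governs the gradient for a hidden parity when every example has fresh filler.

**Proposition A.6.** *Let $\chi(\bar x)=\prod_{i\le m}(2\bar x_{\pi(i)}-1)$ and $\Gamma=\|\mathbb E_{\bar x}[\chi\,\nabla_\theta f]\|^2$, where $\bar x$ is uniform. With probability $1-o(1)$, a network as in Theorem 3.1(a) has $\Gamma\le d\psi_mB^{O(L(m+1))}$, and the one-layer network in Theorem 3.1(b) has $\Gamma\ge d\psi_m(\log N)^{-4m-7}$.*

*Proof.* We have $\mathbb E_{\bar x}[\chi\nabla_\theta f]=2^{-m}\,\mathbb E_{\rm filler}\,\Delta_{[m]}\nabla_\theta f$. By Jensen's inequality, the bounds of Lemma A.4 survive averaging over the filler. The argument for (11) then gives the upper bound.

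For $L=1$ we have $x'=x$, and the events of Step 4 do not depend on the filler. By (15), a head of type $(s,[m])$ has $(-1)^m\Delta_{[m]}\phi\asymp w^{-m}$ for every filler, so averaging causes no cancellation. Equations (14) and (16) with $j=m$ give the lower bound. □
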